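# A Dichotomy for Oredango-Type Puzzles with Nondegenerate Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Oredango-type puzzle, circles on a grid, some of them precolored, must be colored black or white so that every row and column obeys a fixed rule, with empty cells skipped. We classify all such puzzles whose row and column rules are given by finitely many forbidden words and are nondegenerate, meaning that each color occurs in some two-way infinite allowed word. Apart from explicit polynomial cases, all are ASP-complete. We also classify all pairs of rules for which single lines can be solved in polynomial time and one rule is monotone. Here a third class appears: NP-complete puzzles whose uniquely solvable boards are solved by Gaussian elimination. For one puzzle in this class, the $n$-another solution problem is nevertheless NP-complete for every $n\ge0$.

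## 1 Introduction

Oredango is a pencil puzzle created by Kanaiboshi. Circles in some cells of a grid are colored so that no row or column contains three consecutive circles of one color, where empty cells are skipped. Further conditions apply to chains of circles called skewers. Takahata, Minamikawa and Okuno [1] proved that the puzzle is ASP-complete, using gadgets designed for these particular rules. We ask which rules make such a puzzle hard. We also ask whether the hardness reaches boards with exactly one solution, since these are the boards that puzzle makers publish.

Write 0 for white and 1 for black. A *rule* is a set of binary words that contains the one-letter words 0 and 1. Two rules $X,Y$ define the following problem.

> $\mathrm{Puzzle}(X,Y)$
>
> **Instance:** A grid with circles in some cells. Some circles, the *clues*, have a prescribed color.
>
> **Question:** Can the other circles be colored so that, skipping empty cells, every nonempty row reads a word of $X$ and every nonempty column reads a word of $Y$?

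If both rules forbid 000 and 111, this is Oredango without skewers. Here is a board and its solution, with a star for an uncolored circle and a dot for an empty cell.

```
0 0 . *        0 0 . 1
. * 1 1   ->   . 0 1 1
1 * . *        1 1 . 0
```

We use the following properties of a rule.

- It is *local* if it consists of the words that have no consecutive subword in a given finite nonempty list.
- A local rule is *nondegenerate* if each color occurs in some two-way infinite word that avoids the list.
- It is *efficient* if one can decide in polynomial time whether a partly colored word can be completed to an allowed word. Every regular rule is efficient.
- It is *upward closed* if changing 0 to 1 in an allowed word always gives an allowed word. *Downward closed* is defined symmetrically, and *monotone* means one of the two.

Hardness is known for many individual puzzles [2], including the Binary Puzzle [3] and regex crosswords [4]. General frameworks exist for loop puzzles [5] and graph orientation problems [6]. When variables may occur arbitrarily often, Schaefer's dichotomy [7] has counterparts for counting and for uniqueness [8, 9]. A circle, however, lies on only two lines. Satisfiability with two occurrences per variable was studied by Feder [10], by Feder and Ford [11] in the bipartite case, and by Kazda, Kolmogorov and Rolínek [12]. These are the closest earlier results, and our polynomial cases use methods familiar from them. They concern the existence of solutions on arbitrary networks. We must also control the number of solutions and respect the order of cells in a grid.

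Following Yato and Seta [13], a problem in NP is *ASP-complete* if every NP search problem reduces to it in polynomial time with a polynomial-time bijection between the solution sets. This has three consequences:

- Counting solutions is #P-complete.
- Uniquely solvable instances cannot be solved in polynomial time unless NP = RP [14].
- For every $n\ge0$, the *$n$-another solution problem*, which asks for a solution besides $n$ given ones, is NP-complete.

Our main result is the following. Operations act letter by letter on words of equal length, and maj is the ternary majority.

**Theorem 1.1.** *Let $X$ and $Y$ be nondegenerate local rules. Then $\mathrm{Puzzle}(X,Y)$ is in P in the following cases, and is ASP-complete otherwise.*

*(a) One of the operations $x\wedge y$, $x\vee y$, $\mathrm{maj}(x,y,z)$, $x\oplus y\oplus z$ preserves both $X$ and $Y$.*

*(b) After possibly exchanging the two rules, the two colors, or both, $Y$ is upward closed and preserved by maj, and for all $x,y,z\in X$ of equal length some $w\in X$ satisfies $\mathrm{maj}(x,y,z)\le w\le x\vee y\vee z$.*

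Both conditions can be decided from the lists by standard automaton constructions. If $X=Y$, then (b) implies (a).

Thus, for these rules, NP-hardness always comes with ASP-completeness unless P = NP. Without locality, a third behavior occurs.

**Theorem 1.2.** *Let $X$ and $Y$ be efficient rules, with $Y$ upward closed. Then one of the following holds, according to the conditions listed in Section 3.*

1. *$\mathrm{Puzzle}(X,Y)$ is in P.*
2. *It is NP-complete, but a polynomial-time algorithm solves every board that has exactly one solution.*
3. *It is ASP-complete.*

In [1], ASP-completeness is defined by the last of the three consequences above. The reduction there is one-to-one, so the distinction does not affect Oredango. It does affect a closely related puzzle.

**Theorem 1.3.** *Let $X$ consist of the words whose black positions, reduced modulo 7, contain no set $\{i,i+1,i+3\}$. Let $Y$ be the same rule with the colors exchanged. The $n$-another solution problem of $\mathrm{Puzzle}(X,Y)$ is NP-complete for every $n\ge0$, yet every board with exactly one solution can be solved in polynomial time. Hence the puzzle is not ASP-complete unless NP = RP.*

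All our boards may have empty cells. When neither rule is monotone, we do not classify degenerate or nonlocal rules, although Proposition 2.6 gives a hardness criterion for them.

## 2 Proof of Theorem 1.1

As in [1], we reduce from 1-in-3SAT, which is ASP-complete [13]. An instance is a set of clauses of three literals. A solution is an assignment that makes exactly one literal of each clause true.

A *line* is a word over $\{0,1,*\}$ together with a *side*, row or column. Its stars are its *open circles*. A *filling* is a coloring of them that obeys the rule of that side. We use only lines that have a filling. A *conflict* is a minimal partial coloring of the open circles that extends to no filling. If a proper part of a conflict is turned into clues, the rest is a conflict of the new line.

A *marking* assigns a color to each open circle, and a circle is *active* when it has that color. The sets of circles that can be active together are the *faces* of the marked line, and they form its *complex*. A *facet* is a maximal face. A *circuit* is a minimal non-face, that is, a conflict that agrees with the marking. For each facet $F$, exactly one filling makes $F$ active, and it leaves all other circles inactive. The complements of the facets are the induced clutters studied in [15].

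A complex is *binary* if $|N\setminus F|$ is odd for every circuit $N$ and facet $F$. It is a *matroid* if its faces are the independent sets of a matroid. We use three known facts. The first is due to Seymour [16], and the others are standard [17].

- **(F1)** A complex that is not binary has a circuit $N$ and a facet $F$ with $|N\setminus F|=2$.
- **(F2)** A complex that is not a matroid has a face $Z$ and distinct $a,j,k\notin Z$ such that $Z+a$ and $Z+j+k$ are faces, while $Z+a+j$ and $Z+a+k$ are not.
- **(F3)** In a matroid, lying in a common circuit is a transitive relation. The minimal nonempty members of a family closed under symmetric difference are the circuits of a matroid.

### 2.1 Idea of the proof

We first build a *network*: a set of lines in which some disjoint pairs of open circles are identified, each pair joining a row to a column. A solution of the network is a compatible choice of fillings. Three problems arise.

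- **P1:** The orders of circles along different lines may be incompatible with any grid.
- **P2:** A variable occurs in many clauses, but a circle lies on only two lines.
- **P3:** A general rule provides implications rather than equalities, and their slack creates extra solutions.

Gadget G1 connects two circles by a zigzag, which resolves P1. Gadget G2 distributes a variable and resolves P2. Gadget G3 checks a clause and forces every implication to be tight, which resolves P3.

We work in one of two *regimes*. In the *mixed regime*, all markings are allowed. In the *monotone regime*, $Y$ is upward closed, rows are marked 1 throughout, and columns are marked 0 throughout. All complexes below come from markings allowed in the chosen regime.

The *type* of a marked circle is the pair (side, mark). For a type $\tau$, let $\bar\tau$ have the opposite side and the opposite mark. Define a digraph on the allowed types as follows. Each circuit of size two, with types $\tau$ and $\rho$, gives the arcs $\bar\tau\to\rho$ and $\bar\rho\to\tau$.

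A *switch* is a marked line with an open circle $e$ and two faces $P,Q$ not containing $e$, such that $P$ being active forces $e=0$ and $Q$ being active forces $e=1$.

The reduction needs four hypotheses.

- **(H1)** Each side has a complex with a circuit of size two, and the digraph is strongly connected.
- **(H2)** Some complex is not a matroid.
- **(H3)** Some complex has a circuit of size at least three.
- **(H4)** Some complex is not binary, or one side has a switch while the rule of the other side is not preserved by $x\oplus y\oplus z$.

### 2.2 Components of gadget G1

The marked circles through which a component is attached to others are its *ports*. We first remove all freedom from the remaining circles.

**Lemma 2.1.** *Adding clues to a line gives the following components.*

1. *From a circuit $\{a,b\}$, a* wire: *the ports $a,b$ are never both active, exactly one filling makes $a$ active, and exactly one makes $b$ active.*
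2. *From a complex that is not a matroid, a* splitter: *if the port $a$ is active then the ports $j,k$ are inactive, exactly one filling makes $a$ active, and exactly one makes both $j$ and $k$ active.*

*Proof.* In the first case let $B=\{b\}$. In the second, apply (F2), turn $Z$ into active clues, and let $B=\{j,k\}$.

Choose a filling $t$ with $a$ active and a filling $t'$ with $B$ active, at minimum Hamming distance. They differ at all ports. Turn every circle on which they agree into a clue. Any remaining filling other than $t$ is strictly closer to $t'$ than $t$ is, so it does not make $a$ active. Symmetrically, only $t'$ makes $B$ active. ∎

The idea of obtaining fan-out from a failed exchange axiom is Feder's [10].

**Example 2.2.** Under the Oredango rule, the line `0***1` has the fillings 010, 110, 100 and 101. With marks $0,0,1$, it is a splitter whose port $a$ is the first open circle. It is also a switch whose circle $e$ is the middle one.

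Assume (H1). A *link* between ports $p$ and $q$ is a chain of wires from $p$ to $q$ in which identified ports always have opposite types. Thus exactly one port of each identified pair is active.

If $p$ and $q$ have types $\tau$ and $\rho$, any walk from $\tau$ to $\bar\rho$ in the digraph gives a link. For each pair of types we fix a walk that uses both arcs of some row wire and both arcs of some column wire. Every link then crosses one row from left to right and another from right to left, and likewise crosses columns in both directions.

If $p$ is inactive, the first port of the first wire is active. This determines that wire and makes its second port inactive. Repeating the argument, from either end, gives:

> **(L)** At least one end of a link is active. For either choice of exactly one active end, the link has exactly one solution.

In the monotone regime, a link also has a solution with both ends active. To obtain it, give one column wire its all-black filling and propagate outward.

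### 2.3 Components of gadget G2

A *tester* is a network without cycles whose ports are labeled by literals. It *accepts* a truth assignment if it has a solution in which all ports with true labels are active. It accepts *tightly* if there is exactly one such solution, and all other ports are inactive in it.

Assume (H1) and (H2), and let a collection of testers be given. For each variable $u$, add two wires, each with its ports labeled $u$ and $\bar u$. These accept every assignment tightly, and now every literal labels at least two ports.

For each literal, build a binary tree of splitters. Each port $j$ or $k$ is linked either to the port $a$ of a child or to a tester port labeled by the literal, and each such tester port is used once. The port $a$ of the top splitter is the *root* of the literal. Finally, link the roots of $u$ and $\bar u$.

A solution of this network *represents* the assignment in which $u$ is true exactly when the root of $u$ is active.

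**Lemma 2.3.**

1. *Every solution represents an assignment that all testers accept.*
2. *An assignment that all testers accept tightly is represented by exactly one solution.*
3. *In the monotone regime, every assignment that all testers accept is represented by some solution.*

*Proof.* By (L), the root of each true literal is active. Its splitter is then determined, with $j$ and $k$ inactive. So the other ends of their links are active, and these links are determined. By induction, the whole tree is determined and all its tester ports are active. This proves 1.

Suppose that all testers accept tightly. Then they are determined, and the ports of each false literal are inactive. We now argue upward from the leaves of its tree. At each splitter, (L) makes $j$ and $k$ active, so the splitter is determined and $a$ is inactive. Every link has exactly one active end and is determined too. Conversely, these fillings are compatible and represent the given assignment. This proves 2.

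For 3, choose accepting solutions of the testers and fill the splitters as above. Every link has at least one active end, so it can be filled. ∎

### 2.4 Components of gadget G3

Call an assignment to $u_1,u_2,u_3$ a *unit assignment* if exactly one of them is true.

**Lemma 2.4.** *Under (H3) and (H4), there are two testers that accept all three unit assignments tightly. The first rejects the all-false assignment. The second rejects whenever $u_1$ and $u_2$ are both true.*

*Proof.* Three facets $F_1,F_2,F_3$ of a marked line define a tester as follows.

- A circle in all three facets becomes an active clue.
- A circle in none becomes an inactive clue.
- A circle in $F_i$ alone is labeled $u_i$.
- A circle missing from $F_i$ alone is labeled $\bar u_i$.

When only $u_i$ is true, the active clues and the ports with true labels form $F_i$. So the unit assignments are accepted tightly.

For the first tester, take a circuit $N$ with distinct elements $a_1,a_2,a_3$, and facets $F_i\supseteq N-a_i$. Then $a_i$ is labeled $\bar u_i$, and the rest of $N$ consists of active clues. Hence the all-false assignment is rejected.

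For the second tester, suppose first that some complex is not binary. By (F1), choose a circuit $N$ and a facet $F_3$ with $N\setminus F_3=\{a_1,a_2\}$. Take facets $F_1\supseteq N-a_2$ and $F_2\supseteq N-a_1$. Then $a_1,a_2$ are labeled $u_1,u_2$, and the rest of $N$ consists of active clues, as required.

Otherwise, take a switch as in (H4), and let $\lambda$ be any literal. Extend $P$ and $Q$ to faces $A$ and $B$ that are maximal among those avoiding $e$. Exactly one filling makes $A$ active, and it has $e=0$. Likewise, exactly one makes $B$ active, and it has $e=1$.

Turn $A\cap B$ into active clues, and the circles outside $A\cup B\cup\{e\}$ into inactive clues. Label $A\setminus B$ by $\bar\lambda$ and $B\setminus A$ by $\lambda$. This tester accepts every assignment tightly, and $e$, which is not a port, displays the truth value of $\lambda$.

On the other side, choose allowed words $t_1,t_2,t_3$ whose sum modulo 2 is not allowed. Form a line with clues where all three agree. At each remaining circle, one word $t_i$ differs from the other two. Identify this circle with the circle $e$ of a new switch that displays $u_i$ or $\bar u_i$, chosen so that the circle has its color in $t_i$ exactly when $u_i$ is true.

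The resulting tester is tight whenever it accepts. It accepts the unit assignments, which display $t_1,t_2,t_3$. It rejects the all-true assignment, which displays their sum.

If it rejects an assignment with exactly two true variables, rename those variables $u_1,u_2$, and we are done. If not, replace the switches for $u_3$ by the clues corresponding to $u_3$ being true. The new tester rejects exactly when $u_1$ and $u_2$ are both true. ∎

### 2.5 The one-to-one reduction

Regard a network as a multigraph with lines as vertices and identified pairs as edges.

**Lemma 2.5.** *If every cycle of a network runs through a whole link, then a board with the same solutions can be constructed in polynomial time.*

*Proof.* For each circle that lies on only one line, including each clue, add a line of length one on the other side. This imposes no condition. By the hypothesis, two lines share at most one circle.

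Draw an arc from one column to another if some row meets them in that order. Suppose that these arcs contain a directed cycle, and take a shortest one. It uses each row at most once. Indeed, if it used arcs between positions $i<i'$ and $j<j'$ of one row, then $i<j'$ or $j<i'$, and either inequality gives a shortcut.

We therefore obtain a cycle of the network that crosses all its rows from left to right. This is impossible, because the cycle contains a whole link.

So the columns can be ordered consistently with every row. The rows can be ordered in the same way. Place each circle where its row meets its column. ∎

**Proposition 2.6.** *If efficient rules $X,Y$ satisfy (H1)–(H4) in one of the two regimes, then $\mathrm{Puzzle}(X,Y)$ is ASP-complete.*

*Proof.* For each clause of a 1-in-3SAT instance, take the first tester of Lemma 2.4 and three copies of the second, one for each pair of its literals. These four testers all accept exactly when one literal of the clause is true, and then they accept tightly.

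Join all testers by G2. By Lemma 2.3, the solutions of the network correspond bijectively to those of the instance. The correspondence is computable in polynomial time in both directions. All components have bounded size, and every cycle runs through a whole link. Lemma 2.5 gives the board. ∎

### 2.6 Finding the components in a local rule

Fix a nondegenerate local rule $L$. An *interior conflict* is a minimal finite partial coloring of $\mathbb Z$ that extends to no two-way infinite word avoiding the list. Interior conflicts exist and are closed under translation. By nondegeneracy, each has at least two positions. If $L$ is upward closed, they are all white.

By compactness, every finite interval $I$ lies in a finite interval $J$ such that a coloring of $I$ extends to an allowed word on $J$ only if it extends to $\mathbb Z$. So the interior conflicts inside $I$ are exactly the conflicts inside $I$ of a sufficiently long line without clues.

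Two partial colorings *clash* at a position if they give it different colors.

**Lemma 2.7.** *If $L$ is not monotone, some line has a conflict containing both colors.*

*Proof.* Suppose not. Since $L$ is not monotone, lines without clues have a conflict containing black and a conflict containing white. These are entirely black and entirely white, respectively, and each contains an interior conflict.

Translate the two interior conflicts so that the first ends at the position $e$ where the second begins. Their union without $e$ has no extension, so it contains an interior conflict. By minimality, this lies inside neither of the two. Hence it contains both colors, a contradiction. ∎

The next lemma is where locality is essential.

**Lemma 2.8.** *With all markings allowed, $L$ has a complex that is not a matroid. It also has a switch or a complex that is not binary. If $L$ is upward closed, some line marked 0 throughout has a complex that is neither a matroid nor binary.*

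*Proof.* **Case 1: two interior conflicts clash at exactly one position $e$.** Here $L$ is not upward closed. Let $P$ and $Q$ be the two conflicts without $e$, and mark a long line in agreement with both. This gives a switch.

Consider the two complexes obtained by marking $e$ with 0 and with 1. They have the same faces avoiding $e$. Let $Z$ be a maximal face inside $P\cup Q$. If both complexes were matroids, $Z$ would span $P\cup Q$, and hence $e$, in both. A filling with $Z$ active could then give $e$ neither color. So one of the complexes is not a matroid.

**Case 2: there is no such pair.** The *width* of a set is the distance between its first and last positions. We first bound the widths of interior conflicts.

Choose an interior conflict inside each forbidden word, and let $\mathcal P$ be the set of their translates. A partial coloring containing no member of $\mathcal P$ can be extended to any further position while keeping this property. Otherwise the two colors would complete two members of $\mathcal P$ that clash only there. Hence such a coloring extends to all of $\mathbb Z$, avoiding the list. It follows that every interior conflict belongs to $\mathcal P$.

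Let $C$ be an interior conflict of maximum width $\ell\ge1$, with ends $0$ and $\ell$. Consecutive members of $C,\ C+\ell,\ C+2\ell$ share exactly one position, so they agree there. Mark a long line in agreement with all three, using 0 throughout if $L$ is upward closed. Let $K$ be its complex, and let $\mathcal N$ be the set of its circuits inside $I=[0,3\ell]$. They all have width at most $\ell$.

If $K$ were a matroid, (F3) applied to its restriction to $I$ would give a member of $\mathcal N$ containing $0$ and $3\ell$. This is impossible.

Suppose that $K$ is binary. Let $V$ be the span of $\mathcal N$ under symmetric difference. For $D\in V$, the parity of $|D\setminus F|$ is the same for all facets $F$. Call $D$ *odd* or *even* accordingly. An odd member of $V$ lies in no facet, so it contains a member of $\mathcal N$.

Every $N\in\mathcal N$ is a minimal nonempty member of $V$. Otherwise $N$ would split into two nonempty members of $V$, and the odd one would contain a smaller circuit. By (F3), some minimal nonempty $D\in V$ therefore contains $0$ and $3\ell$. It is too wide to belong to $\mathcal N$. By minimality it contains no member of $\mathcal N$, and so it is even.

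We finish with an exchange argument of Lehman [18]. Choose $N\in\mathcal N$ meeting $D$, with $N\setminus D$ minimal. The odd set $N\triangle D$ contains some $N'\in\mathcal N$, and $N'\ne N$. The set $N'$ meets $D$, since otherwise $N'\subsetneq N$. Also $N'\setminus D\subseteq N\setminus D$, so these two sets are equal.

Thus $N\triangle N'$ is a nonempty member of $V$ inside $D$, and it equals $D$. But $N$ and $N'$ share the nonempty set $N\setminus D$. So $D$ has width at most $2\ell$, a contradiction. ∎

*Proof of Theorem 1.1.* In case (a), a board is a conjunction of clues and constraints on windows of bounded length, all preserved by the same operation. Schaefer's algorithms [7] apply.

In case (b), use the monotone regime. Suppose that a circuit $N$ contains distinct $a_1,a_2,a_3$, and take three fillings, the $i$th making $N-a_i$ active. For a column, their majority makes $N$ active. For a row, the word $w$ of (b) respects the clues and makes $N$ active. Both are impossible. So all circuits have size at most two, and Section 3.1 solves the puzzle by 2-SAT.

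Now assume that (a) and (b) fail. If $x,y$ are allowed and $x\vee y$ is not, every conflict in $x\vee y$ has at least two black circles. Otherwise it would lie in $x$ or in $y$. Adding clues gives a circuit of size two with marks $1,1$. Similarly, failure of $\wedge$ gives one with marks $0,0$. Failure of maj gives a conflict of size at least three, because any two letters of a majority agree with one of its arguments.

Suppose that neither rule is monotone, and use the mixed regime. By Lemma 2.7, both sides have a circuit of size two with marks $0,1$. Their arcs make types with equal marks mutually reachable. The circuits with marks $1,1$ and $0,0$ give arcs from mark 0 to mark 1 and back. So (H1) holds. Failure of maj gives (H3), and Lemma 2.8 gives (H2). If all complexes are binary, Lemma 2.8 gives a switch on both sides. Since $\oplus$ fails on one side, (H4) holds.

Otherwise we may assume that $Y$ is upward closed, and use the monotone regime. An interior conflict of $Y$ gives a column circuit of size two after adding clues. Since $\vee$ preserves $Y$, it does not preserve $X$, which gives such a circuit in a row. So (H1) holds. Lemma 2.8 applied to $Y$ gives (H2) and (H4).

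If maj does not preserve $Y$, then (H3) holds, as all conflicts of $Y$ are white. If it does, take $x,y,z\in X$ violating (b), and place clues where they agree. The open circles that are black in $\mathrm{maj}(x,y,z)$ do not form a face, but any one or two of them do. So (H3) holds again.

Proposition 2.6 completes the proof. ∎

**Example 2.9.** Let each of $X$ and $Y$ forbid one run $0^a$ and one run $1^b$. The four lengths may differ but are all at least 2. Then the puzzle is ASP-complete unless all four equal 2.

Indeed, the two alternating words show that neither $\wedge$ nor $\vee$ preserves such a rule, so it is not monotone. If, say, $a\ge3$, then $0^a=\mathrm{maj}(e_1,e_2,e_3)=e_1\oplus e_3\oplus(e_1\vee e_3)$, where $e_i$ is the word of length $a$ that is black only at position $i$. All the arguments are allowed words.

## 3 Linear Formulation and Proof of Theorem 1.2

Let $X,Y$ be efficient, with $Y$ upward closed. We use the monotone regime. The cases of Theorem 1.2 are as follows.

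1. All row complexes have a single facet, or all column complexes do, or all circuits have size at most two, or all complexes are matroids.
2. Case 1 fails, every complex is binary, and no row is a switch.
3. Cases 1 and 2 fail.

### 3.1 The polynomial and hard cases

A board is unsolvable if some line has no filling. Otherwise:

> **(S)** A board is solvable if and only if its open circles can be partitioned into sets $S$ and $S'$ so that $S$ meets each row in a face and $S'$ meets each column in a face.

A solution gives such a partition, with $S$ black. Conversely, fill each row so that $S$ is black. All white open circles then lie in $S'$, so the columns are valid by upward closure. Since the rules are efficient, we can test faces and find these fillings in polynomial time.

Consider case 1. If all complexes on one side have a single facet, assign these facets to that side and test the other. If all circuits have size at most two, (S) is an instance of 2-SAT. If all complexes are matroids, (S) is a partition problem for two matroids, which Edmonds' algorithm solves [17].

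Suppose that case 1 fails. A complex with two facets has a circuit of size at least two, so (H1)–(H3) hold. Take a circuit with distinct elements $a_1,a_2,a_3$, and turn its other elements into active clues. Given a 3SAT clause, label $a_i$ by the negation of its $i$th literal. This tester accepts exactly when the clause is satisfied. By Lemmas 2.3 and 2.5, the puzzle is NP-complete.

A column wire has fillings with port colors 01, 10 and 11, but none with 00. So $\oplus$ does not preserve $Y$. In case 3, (H4) therefore holds, and the puzzle is ASP-complete.

### 3.2 Equations for a unique solution

Assume that every complex is binary and no row is a switch. Let a board have exactly one solution $s$. Call an open circle *idle* if it belongs to no circuit of its row, or equivalently to every facet of its row. We introduce a variable $x_e\in\mathrm{GF}(2)$ for each open circle $e$.

**Constraints for rows.** The black open circles of $s$ in each row form a facet. Otherwise we could blacken more of them and obtain a second solution. Hence idle circles are black in $s$. Since the complex is binary, $s$ satisfies
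$$\sum_{e\in N}(1+x_e)=1\qquad\text{for every row circuit }N.\tag{1}$$

**Constraints for columns.** Call a black open circle of $s$ *needed* if whitening it alone violates its column. We claim that every black open circle that is not idle is needed.

Suppose that $e$ is a counterexample, and let $Q$ be the set of needed circles in its row. A column meets this row at most once. So any filling of the row with $Q$ black can replace the present one without violating a column. By uniqueness, $Q$ being black forces $e=1$. Since $e$ is not idle, the row also has a facet $P$ avoiding $e$, and $P$ being black forces $e=0$. The row is thus a switch, a contradiction.

Now turn the idle circles of a column into black clues. By the claim and upward closure, the white open circles of $s$ form a facet of the resulting line. A circuit of the original column that has no idle circle remains a circuit. The new complex is also binary, so $s$ satisfies
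$$\sum_{e\in N}x_e=1\qquad\text{for every column circuit }N\text{ without idle circles.}\tag{2}$$

**The algorithm.** There may be exponentially many equations, and we do not know which circles are idle. We therefore generate equations only when they are violated. Start with no equations and with $D=\emptyset$, and repeat the following steps.

1. Solve the current equations, whose variables lie in $D$, by Gaussian elimination. Color all open circles outside $D$ black.
2. If the black open circles of some row are not a face, shrink them greedily to a circuit $N$. Add $N$ to $D$, add its equation (1), and return to step 1.
3. If the white open circles of some column are not a face, shrink them to a circuit $N$. Add its equation (2), and return to step 1.
4. Otherwise, use (S) to construct a solution.

No circle of $D$ is idle, and the circuit in step 3 lies in $D$. So $s$ satisfies every added equation. Each new equation is violated by a coloring that satisfies all earlier ones, so it raises the rank of the system. The algorithm thus adds at most one equation per open circle. It stops with a solution, which must be $s$. This completes the proof of Theorem 1.2. ∎

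## 4 Proof of Theorem 1.3

The seven sets $\{i,i+1,i+3\}$ modulo 7 are the blocks of the Fano plane. Two distinct blocks meet in one point, and the minimal sets meeting every block are the blocks themselves. Both rules are regular, $X$ is downward closed, and $Y$ is upward closed.

**Uniquely solvable boards.** Consider a row of length at least seven without clues. Its circuits are the triples whose residues form a block. Its facets are obtained by deleting the three residue classes of a block. So $|N\setminus F|\in\{1,3\}$, and the complex is binary.

For a general row, append white clues until its length is at least seven, and let $Z$ be the set of black clues. A circuit $N$ extends to a circuit $N'\subseteq N\cup Z$ of the row without clues. A facet $F$ extends to a facet $F'\supseteq F\cup Z$ of that row, and $F'$ contains no further open circle of the given row. Then $N\setminus F=N'\setminus F'$. So all row complexes are binary, and by symmetry so are all column complexes.

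No row is a switch, since under a downward closed rule black circles cannot force another circle to be black. The circuits $\{0,1,3\}$ and $\{1,2,4\}$ violate matroid circuit elimination, because $\{0,2,3,4\}$ is a face. They occur on both sides, so case 1 fails and case 2 of Theorem 1.2 applies. This gives the algorithm and settles $n=0$.

**Another solution.** The problems are clearly in NP. Let $\varphi$ be a 3SAT formula. Introduce a variable $z$ and, for each literal $\lambda$, a variable $u_\lambda$ meaning that $\lambda$ is false. Use the following row testers.

- For each literal $\lambda$, a wire labeled $u_\lambda,\bar z$.
- For each variable $x$ of $\varphi$, the row `**0*` labeled $z,\bar u_x,\bar u_{\bar x}$. Its three open circles form its only circuit.
- For each clause $\{\lambda_1,\lambda_2,\lambda_3\}$, a row of seven open circles. One block is labeled $u_{\lambda_1},u_{\lambda_2},u_{\lambda_3}$, and the other four circles are labeled $\bar z$.

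Under the all-false assignment, the ports with true labels form a facet in every tester. So this assignment is accepted tightly. The wires reject every other assignment with $z$ false.

An assignment with $z$ true is accepted exactly when $u_x\vee u_{\bar x}$ holds for every $x$ and no clause has all three of its variables $u_\lambda$ true. Such an assignment exists if and only if $\varphi$ is satisfiable.

Lemmas 2.3 and 2.5 now give a board with one known solution, which has another solution exactly when $\varphi$ is satisfiable. This settles $n=1$.

For $n\ge2$, take $n-1$ further open circles $y_1,\dots,y_{n-1}$. Join consecutive ones alternately by the row `**01`, which says that they are not both black, and the column `**10`, which says that they are not both white. This network expresses the chain
$$y_1\Rightarrow\bar y_2\Rightarrow y_3\Rightarrow\cdots,$$
so it has exactly $n$ solutions. It has no cycles, so Lemma 2.5 places it in new rows and columns. The combined board has $n$ known solutions, and it has a further one exactly when $\varphi$ is satisfiable.

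Finally, if the puzzle were ASP-complete, the algorithm of Section 3.2 would solve uniquely satisfiable formulas in polynomial time. By [14], this implies NP = RP. ∎
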